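\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{question}{Open Problem}
\newcommand{\E}{\mathop{\mathbb{E}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{One Adaptive Query Is as Bad as Many:\\ Tight Bounds for Adaptive Low-Sensitivity Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A sample of size $n$ is used to answer $k$ adaptively chosen queries, each a function of $n$ examples that moves by at most $1/n$ when one example is replaced. Adding noise gives error roughly $k^{1/4}/\sqrt n$, whereas the best lower bound for unrestricted mechanisms has been roughly $\sqrt k/n+1/\sqrt n$. We close this gap: the minimax error is $\Theta(\min\{1,k^{1/4}/\sqrt n\})$. We also find the exact rate for queries that select one of $N$ models. Up to a factor $\log^{3/2}n$, both lower bounds hold even if only the last query is adaptive. For low-sensitivity convex losses in $\mathbb R^d$, one minimization problem can be solved to accuracy $\alpha$ with $O(1/\alpha^2)$ examples, but two consecutive problems need $\tilde\Theta(\sqrt d/\alpha^2)$. The proof combines fingerprinting, which shows that accurate answers depend on the sample, with secret sharing, which turns that dependence into a query no mechanism can answer.
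\end{abstract}

\section{Introduction}
Data sets are seldom used once. The result of one analysis suggests the next, so later questions depend on the sample that is supposed to answer them. Adaptive data analysis \cite{dwork15,hardt14} asks how much accuracy is lost in this way.

The general positive result is due to Bassily et al.\ \cite{bassily16}. It covers every \emph{low-sensitivity} query, meaning every statistic with bounded differences, as well as the minimization of low-sensitivity losses. These queries include averages, but also quantities such as the optimal empirical risk of a class. If each of $k$ answers is perturbed by noise of size $\sigma$, the transcript carries little information about the sample, and
\begin{equation}\label{eq:upper}
\textrm{error}=\tilde O\left(\sigma+\frac{\sqrt k}{n\sigma}\right).
\end{equation}
The best $\sigma$ gives error $k^{1/4}/\sqrt n$, or sample complexity $\sqrt k/\alpha^2$ for accuracy $\alpha$. The lower bound for unrestricted mechanisms has remained at about $\sqrt k/\alpha+1/\alpha^2$ \cite{steinke15}. For $k=n$, this leaves the error anywhere between $n^{-1/2}$ and $n^{-1/4}$.

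\paragraph{Information and error:}
The second term of (\ref{eq:upper}) is an information-theoretic bound on overfitting, and such bounds can be loose. Livni \cite{livni23} used a fingerprinting lemma to show that every accurate learner in stochastic convex optimization is correlated with its sample, and therefore holds an amount of information that grows with the dimension. Yet the problem is learnable with a number of examples that does not. Adaptive data analysis might be similar. Leakage may be unavoidable, and may even let the analyst find a query on which the sample is biased. But the mechanism knows what it has leaked and sees the query, so it could try to correct the bias. We therefore ask:
\begin{center}
Can a mechanism compensate for the information that its answers must reveal?
\end{center}
For low-sensitivity queries we show that it cannot, and that (\ref{eq:upper}) is optimal. Almost all of the loss already occurs with a single adaptive query. In particular, the dimension-dependent leakage found in \cite{livni23}, which is harmless for one low-sensitivity convex problem, determines the sample complexity of two.

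\subsection{Related Work}
Upper bounds for adaptive queries come from differential privacy and other notions of stability \cite{dwork15,dwork15b,bassily16}, and from mutual information \cite{russo16,xu17}. Lower bounds come from fingerprinting \cite{bun14,hardt14,steinke15}. Livni \cite{livni22} and Lyu and Talwar \cite{lyu24} obtain about $\sqrt r/\alpha^2$ with $r$ rounds of adaptivity. They use at least $1/\alpha^2$ queries per round, so in terms of the total number of queries these bounds do not exceed $\sqrt k/\alpha$.

The closest work is that of Nissim et al.\ \cite{nissim18}. They prove a lower bound of $\Omega(\sqrt k/\alpha^2)$ for \emph{post hoc generalizing} mechanisms, which are additionally required to prevent the analyst from finding any query on which the sample is biased. Wang et al.\ \cite{wang16} reach the same rate in a restricted Gaussian model. Removing the additional requirement is posed as an open question in \cite{lyu24}, and Gribelyuk et al.\ \cite{gribelyuk26} give a recent account of the gap. Those two papers concern statistical queries, that is, averages. We settle the question for the larger classes of \cite{bassily16}, and make no claim about mechanisms that only answer averages.

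Our starting point is the correlation argument of \cite{livni23}, which Attias et al.\ \cite{attias24} developed into a tracing attack. We use the Beta-prior form of the fingerprinting lemma, due to Steinke and Ullman \cite{steinke17}, and the secret sharing scheme of Ito et al.\ \cite{ito87}. The idea of attacking a mechanism through a bit that its sample just fails to determine appears in the coding construction of Elder \cite{elder16}. Two steps are new here. The first converts a small bias of the sample into an error of the same order (Lemma~\ref{lem:lock}). The second forces the fingerprint of a non-adaptive batch to spread over the sample (Section~\ref{sec:proof}).

\section{Setup and Main Results}
We follow the model of \cite{bassily16}. Let $\X$ be a finite domain and $P$ a distribution over it. Two tuples in $\X^n$ are \emph{neighbors} if they differ in one entry. A function $q:\X^n\to\mathbb R$ has \emph{low sensitivity} if $|q(Z)-q(Z')|\le 1/n$ for all neighbors $Z,Z'$. Its population value is
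\[q(P)=\E_{Z\sim P^n}[q(Z)].\]

\paragraph{Queries} We consider three classes, each with a size parameter $\Gamma$.
\begin{itemize}
\item A \emph{numerical query} is a low-sensitivity function $q$. An answer $v\in\mathbb R$ has error $|v-q(P)|$. Here $\Gamma=1$.
\item A \emph{selection query} is a loss $L:\X^n\times\Theta\to\mathbb R$, with $|\Theta|=N\ge2$, such that every $L(\cdot,\theta)$ has low sensitivity. An answer $\theta$ has error $L(P,\theta)-\min_{\theta'}L(P,\theta')$. Here $\Gamma=\ln N$.
\item A \emph{convex query} is defined in the same way, with $\Theta$ the Euclidean unit ball of $\mathbb R^d$. In addition, $L(Z,\cdot)$ is convex and $1$-Lipschitz, and $L(Z,\cdot)-L(Z',\cdot)$ is $1/n$-Lipschitz for neighbors $Z,Z'$. Here $\Gamma=\sqrt d$.
\end{itemize}

\paragraph{Accuracy} An analyst chooses $P$, and a mechanism receives $S\sim P^n$. The analyst then asks $k$ queries, each after seeing the previous answers. Both may be randomized and computationally unbounded. The mechanism sees the full table of each query. It is \emph{$\alpha$-accurate} if, against every analyst, all $k$ errors are at most $\alpha$ with probability at least $3/4$.

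Let $\alpha^\star(n,k)$ be the infimum of those $\alpha$ for which every finite domain has an $\alpha$-accurate mechanism. Define $\alpha_2^\star(n,k)$ in the same way for \emph{two-round} analysts, who submit their first $k-1$ queries together and then ask one more. Clearly $\alpha_2^\star\le\alpha^\star$.

\subsection{Main Result}
All our bounds are stated in terms of
\[\eps=\min\left\{1,\ \sqrt{\frac{\Gamma\sqrt k}{n}}\right\}.\]
\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for each of the three classes and all $n,k\ge2$,
\[\alpha^\star(n,k)\ \ge\ \alpha_2^\star(n,k)\ \ge\ \frac{c\,\eps}{(\ln n)^{3/2}}.\]
\end{theorem}
Proposition~\ref{prop:upper} below matches this up to logarithms. Hence the sample complexities of the three classes are
\[\tilde\Theta\left(\frac{\sqrt k}{\alpha^2}\right),\qquad \tilde\Theta\left(\frac{\sqrt k\ln N}{\alpha^2}\right),\qquad \tilde\Theta\left(\frac{\sqrt{kd}}{\alpha^2}\right),\]
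whether the analyst has two rounds or $k$. With full adaptivity, the first two rates are determined up to a constant.
\begin{theorem}\label{thm:sharp}
There are absolute constants $c,C>0$ such that, for numerical and for selection queries and all $n,k\ge2$,
\[c\,\eps\le\alpha^\star(n,k)\le C\eps.\]
\end{theorem}
Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. The lower bound of Theorem~\ref{thm:sharp} is proved in Appendix~\ref{apx:sharp}, by an analyst whose queries are all ordinary averages except the last.

\section{Discussion}
\paragraph{Comparison to the upper bounds} The following is the stability argument of \cite{bassily16}, with the noise chosen to avoid logarithmic factors. The three choices are adapted from bounded-noise mechanisms \cite{dagan22}, the power mechanism \cite{epasto20} and the regularized exponential mechanism \cite{gopi22}.

\begin{proposition}\label{prop:upper}
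For numerical and selection queries, $\alpha^\star(n,k)=O(\eps)$. The same holds for convex queries with $\Gamma$ replaced by $\sqrt{d+\ln k}$.
\end{proposition}
\begin{proof}
Answering exactly on $S$ gives error at most $2$, so assume $\eps<1$. Fix $\sigma>0$. Call the error measured with $S$ in place of $P$ the \emph{sample error}. We give answer distributions $\pi_S$ whose largest sample error has expectation at most $3\sigma$, and for which $\|\sqrt{\pi_S}-\sqrt{\pi_{S'}}\|_2\le\eta=O(\Gamma/(n\sigma))$ on neighbors.

For a numerical query, add to $q(S)$ noise with density $\sigma^{-1}\cos^2(\pi y/2\sigma)$ on $[-\sigma,\sigma]$. The derivative of the square root of this density has $L_2$ norm $\pi/(2\sigma)$, which gives the claim.

For a selection query, let $g_\theta=(\sigma+\min_{\theta'}L(S,\theta')-L(S,\theta))_+$ and $u=2+\ln N$, and take $\pi_S(\theta)\propto g_\theta^u$. Interpolate linearly between the losses of two neighbors. Each $g_\theta$ moves at speed at most $2/n$, and $\max_\theta g_\theta=\sigma$. By H\"older's inequality, the unit vector $\sqrt\pi$ moves at speed at most
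\[\frac un\left(\frac{\sum_\theta g_\theta^{u-2}}{\sum_\theta g_\theta^u}\right)^{1/2}\le\frac{uN^{1/u}}{n\sigma}\le\frac{eu}{n\sigma}.\]

For a convex query, take $\pi_S\propto e^{-V}$ on the ball, where $V=\beta(L(S,\cdot)+\frac\sigma2\|\cdot\|^2)$ and $\beta=(d+\ln k)/\sigma$. The log-Sobolev inequality for $\beta\sigma$-strongly log-concave measures \cite{bakry14} states that $\mathrm{KL}(\pi'\|\pi)\le\frac1{2\beta\sigma}\E_{\pi'}\|\nabla\ln(\pi'/\pi)\|^2$. So we may take $\eta^2=\beta/(2\sigma n^2)$. Contracting the ball by a factor $2$ towards the minimizer of $V$ shows that $\E e^{(V-\min V)/2}\le2^d$. The expected largest sample error is therefore at most $\sigma/2+2\ln(k2^d)/\beta\le3\sigma$.

Fix the analyst's coins. The transcripts on neighboring samples have Hellinger affinity at least $1-k\eta^2/2$, and so total variation distance at most $\sqrt k\eta$. Take the query with the largest error. Set $q^\star=\pm(q-v)$ or $q^\star=L(\cdot,\theta)-L(\cdot,\theta^\star)$, where $\theta^\star$ is a population minimizer, so that $q^\star(P)$ is that error. Then $q^\star$ has sensitivity $2/n$, and $\E q^\star(S)\le3\sigma$.

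Let $\tilde S$ be an independent sample, and let $Z^i$ take its first $i$ entries from $\tilde S$ and the rest from $S$. Then
\begin{equation}\label{eq:hybrid}
\E[q^\star(P)-q^\star(S)]=\sum_{i=1}^n\E\left[q^\star(Z^i)-q^\star(Z^{i-1})\right].
\end{equation}
If the mechanism were run with its $i$-th example redrawn, the $i$-th term would vanish by symmetry. Each term is thus at most $4\sqrt k\eta/n$, and $\E q^\star(P)\le3\sigma+4\sqrt k\eta$. Take $\sigma=\eps$ and apply Markov's inequality.
\end{proof}

\paragraph{Dimension dependence} A single convex query can be answered with expected error $O(1/\sqrt n)$ in any dimension, by the usual stability argument \cite{bousquet02}. The minimizer of $L(S,\cdot)+\frac\sigma2\|\cdot\|^2$ moves by at most $1/(\sigma n)$ when an example is replaced. Each term of (\ref{eq:hybrid}) is then at most $1/(\sigma n^2)$, and the expected error is at most $\sigma/2+1/(\sigma n)$. For two queries, Theorem~\ref{thm:main} gives error $\tilde\Omega(\min\{1,d^{1/4}/\sqrt n\})$. So the first answer may as well be differentially private: no other form of stability protects the second query substantially better.

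\paragraph{Comparison to averages} For statistical queries, two rounds cost only $O(\ln k/\alpha^2)$ examples, since each round can use half of the sample. Theorem~\ref{thm:main} thus separates low-sensitivity queries from statistical queries exponentially in $k$. Splitting also handles convex losses that are averages over the examples. It fails in general because a function of $n$ examples cannot be evaluated on $n/2$ of them.

Our bounds rely on this feature of the model of \cite{bassily16}, namely that a query may involve as many examples as the mechanism holds. With $2n$ examples for queries on $\X^n$, each of two rounds can have its own sample. Remark~\ref{rmk:spare} shows that the lower bound of Theorem~\ref{thm:sharp} survives $O(\eps n)$ spare examples and degrades gradually beyond that.
\begin{question}
What is the minimax error for $k$ adaptive low-sensitivity queries on $\X^n$ when the mechanism holds $n+m$ examples, for $\eps n\ll m\ll n$?
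\end{question}

\section{Technical overview}\label{sec:overview}
The attack has two phases. In the first, the analyst uses the answers to find a family $\U$ of possible samples that contains the true one and is far, in Hamming distance, from a fresh one. In the second, it asks a query whose sign is hidden from every sample in $\U$.

The first phase rests on fingerprinting. For $a>0$, let $\mu_a$ be the distribution on $[-1,1]$ with density proportional to $(1-y^2)^{a/2-1}$. For $p\in[-1,1]^D$, let $\mathcal D(p)$ be the product distribution on $\{\pm1\}^D$ with mean $p$.

\begin{lemma}[Fingerprinting, after \cite{steinke17}]\label{lem:fp}
Let $p\sim\mu_a^D$ and, given $p$, let $x_1,\dots,x_m\sim\mathcal D(p)$ be independent. Let $\theta\in\mathbb R^D$ be conditionally independent of $p$ given $x_{1:m}$, with $\|\theta\|^2\le B$. Then
\[W=\sum_{i=1}^m\ip{\theta}{x_i-p}-a\ip{\theta}{p}\qquad\textrm{satisfies}\qquad\E W=0,\quad\E W^2\le B(a+m).\]
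\end{lemma}
An accurate answer has large $\ip\theta p$, so it is correlated with the noise in the sample. To quantify this we need the size of $p$.
\begin{lemma}\label{lem:prior}
There is an absolute constant $c_0>0$ with the following property. Let $a\ge4+\ln b$ and $p\sim\mu_a^b$. Then each of the events $\|p\|_\infty\ge c_0\sqrt{\ln(2b)/a}$ and $\|p\|_2\ge c_0\sqrt{b/a}$ has probability at least $0.995$. Also, $\P(\sqrt a|p(1)|\ge u)\le2e^{-u^2/4}$ for all $u\ge0$.
\end{lemma}

For the second phase we attach shares of a key to the examples. Fix an integer $M$, a finite set $\Y$, \emph{payloads} $y_1,\dots,y_M\in\Y$, and a \emph{key} $r=(r_I)_{I\subseteq[M]}$ with one sign for each subset of $[M]$. Define
\begin{equation}\label{eq:P}
P=\textrm{uniform on }\{(j,y_j,r^j):j\in[M]\},\qquad r^j_I=\begin{cases}r_I&j\notin I,\\1&j\in I.\end{cases}
\end{equation}
The domain is $\X=[M]\times\Y\times\{\pm1\}^{2^M}$, and we call $j$ the \emph{index} of an example. For a nonempty family $\U$ of subsets of $[M]$ and $J=(j_1,\dots,j_n)\in[M]^n$, let
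\[\rho(J)=\min_{I\in\U}|\{i:j_i\notin I\}|,\qquad\gap(\U)=\frac1n\E_{J\textrm{ uniform}}[\rho(J)].\]

\begin{lemma}\label{lem:lock}
For every nonempty $\U$ there is a low-sensitivity query $q_\U:\X^n\to[-1,1]$ such that, for all keys and payloads,
\[q_\U(P)=\frac{\gap(\U)}2\prod_{I\in\U}r_I.\]
\end{lemma}
Let $I_0$ be the set of indices in $S$. No example in $S$ displays $r_{I_0}$. So if $I_0\in\U$, the mechanism can only guess the sign of $q_\U(P)$.

It remains to make $\gap(\U)$ large. If the payloads were draws from $\mathcal D(p)$, as in \cite{livni23}, the mechanism could answer a whole batch from about $1/\alpha^2$ examples. The fingerprint would then mark only those, and the gap would be at most about $1/(\alpha^2n)$. To prevent this we assign an independent draw from $\mathcal D(p)$ to each \emph{set} of $t=O(\log n)$ indices, which can be decoded only by holding all $t$ of them. A sample contains $\binom nt$ such draws, while any eighth of it contains a negligible fraction of them.

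\paragraph{Preliminary reductions} Both lower bounds use the following conventions. A mechanism for numerical queries answers a selection query with $N=2$, with twice the error, by estimating half the difference of the two losses. Candidates can also be duplicated. It therefore suffices to treat two cases:
\[\begin{array}{llll}
\textrm{selection, }N=2b:&\Theta=\{\pm e_1,\dots,\pm e_b\},&R=1,&\omega=\sqrt{\ln(2b)};\\[2pt]
\textrm{convex, }d=b:&\Theta=\{\theta:\|\theta\|\le1\},&R=\sqrt b,&\omega=\sqrt b.
\end{array}\]
In both, $\Gamma=\omega^2/R$, and $\|\theta\|_1\le R$ on $\Theta$. If $q:\X^n\to[-1,1]^b$ has low-sensitivity coordinates, then
\begin{equation}\label{eq:loss}
L(Z,\theta)=-\ip{\theta}{q(Z)}/R
\end{equation}
is a valid query. We use $k+1$ queries, with $k\ge1$, which affects only constants.

We may also assume
\begin{equation}\label{eq:range}
C_0\le\Gamma\sqrt k\le n,\qquad n\ge n_0,
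\end{equation}
for absolute constants $C_0,n_0$ of our choice, so that $\eps^2n=\Gamma\sqrt k$. Indeed, if $\Gamma\sqrt k$ or $n$ is bounded, the classical $\Omega(1/\sqrt n)$ bound for finding the sign of a coin's bias suffices. If $\Gamma\sqrt k>n$, decrease $k$ and then $b$ until $\Gamma\sqrt k\in[n/2,n]$.

If $a\ge4+\ln b$ and $p_1,\dots,p_k\sim\mu_a^b$, then Lemma~\ref{lem:prior} and Markov's inequality give, with probability at least $0.99$,
\begin{equation}\label{eq:signal}
\sum_{s=1}^k\max_{\theta\in\Theta}\ip{\theta}{p_s}\ge\frac{c_0k\omega}{2\sqrt a}.
\end{equation}

Our analysts use the distribution (\ref{eq:P}) with an independent uniform key. They choose the first $k$ queries and the family $\U$ without consulting the key. Their last query is (\ref{eq:loss}) with every coordinate equal to $q_\U$, or is arbitrary if $\U$ is empty. Say that the mechanism is \emph{caught} if $I_0\in\U$ and $\gap(\U)>2\alpha$.

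Given $I_0$, the bit $r_{I_0}$ is jointly independent of $\U$, the other key bits and all the answers. So, conditioned on being caught, the last answer $\theta$ has $L(P,\theta)\ge0$ with probability at least $1/2$, while $\min_{\theta'} L(P,\theta')=-\gap(\U)/2<-\alpha$. To show that no mechanism is $\alpha$-accurate, it is therefore enough to prove
\begin{equation}\label{eq:goal}
\P(\textrm{the first $k$ errors are at most $\alpha$, and the mechanism is not caught})<1/4.
\end{equation}

\subsection{Proofs of the lemmas}
We use McShane's extension. A function $f$ that is $1/n$-Lipschitz in Hamming distance on a nonempty set $G\subseteq\X^n$ extends to the low-sensitivity function $Z\mapsto\min_{Z'\in G}\{f(Z')+\mathrm{dist}(Z,Z')/n\}$. If $|f|\le1$, we clip the extension to $[-1,1]$.

\begin{proof}[Proof of Lemma~\ref{lem:lock}]
Write $\chi(r)=\prod_{I\in\U}r_I$. Say that $Z\in\X^n$, with indices $J$, is \emph{consistent} with a key $r$ if its $i$-th entry has third component $r^{j_i}$ for every $i$. For such $Z$, set
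\[q_\U(Z)=\frac{\chi(r)\rho(J)}{2n}.\]
Let $Z,Z'$ be consistent with $r,r'$ respectively, and at distance $h$. If $\chi(r)=\chi(r')$, their values differ by $|\rho(J)-\rho(J')|/(2n)\le h/(2n)$. Otherwise $r_I\ne r'_I$ for some $I\in\U$. An entry common to $Z$ and $Z'$ must then have its index in $I$, since it would otherwise display both $r_I$ and $r'_I$. Hence $\rho(J),\rho(J')\le h$, and the values differ by at most $h/n$.

The case $h=0$ shows that $q_\U$ is well defined on consistent tuples. The general case shows that it is $1/n$-Lipschitz there, so it extends to $\X^n$. Finally, $Z\sim P^n$ is consistent with the true key and has uniform indices, which gives the formula.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fp}]
Let $v=\sum_ix_i$. Given $x_{1:m}$ and $\theta$, the coordinates of $p$ are independent, and $(1+p(\ell))/2$ has the Beta distribution with parameters $(a+m\pm v(\ell))/2$. So $p(\ell)$ has conditional mean $v(\ell)/(a+m)$ and conditional variance at most $1/(a+m+1)$. The lemma follows since $W=\ip{\theta}{v-(a+m)p}$.
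\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
The variable $Y=\sqrt a\,p(1)$ has density $c_a(1-y^2/a)^{a/2-1}$ on $|y|<\sqrt a$, where $c_a\in[1/4,1/2]$ for $a\ge4$. This density is at most $\frac12e^{-y^2/4}$, and is at least $\frac14e^{-y^2}$ when $y^2\le a/2$.

The upper estimate gives the tail bound, and also $\P(|Y|\le u)\le u$. By Markov's inequality, with probability at least $0.995$ half of the coordinates exceed $1/(400\sqrt a)$ in absolute value. This proves the claim for $\|p\|_2$, and for $\|p\|_\infty$ when $b$ is bounded. For large $b$, put $u=\sqrt{(\ln b)/2}-1$. The lower estimate gives $\P(|Y|\ge u)\ge1/(2\sqrt b)$, and so $\P(\sqrt a\|p\|_\infty<u)\le e^{-\sqrt b/2}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Let $c$ be a small constant, chosen before $n_0$. In this section $o(1)$ denotes a quantity that tends to zero with $n$, uniformly in $k$ and $b$. Set
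\[\Lambda=\ln n,\qquad\alpha=\frac{c\eps}{\Lambda^{3/2}},\qquad t=\lceil10\Lambda\rceil,\qquad T=\binom nt,\qquad M=n^3,\qquad D=kb,\]
\[\lambda=\frac{\sqrt T}{30\Lambda\sqrt n},\qquad\sqrt a=\frac{c_0\omega\lambda}{8\alpha R},\qquad\tau=\frac{c_0\omega}8\sqrt{\frac{ka}T}=\frac{c_0^2}{1920c}\,\eps\sqrt{n\Lambda}.\]
For small $c$ we have $\tau\ge\eps\sqrt{n\Lambda}\ge\sqrt\Lambda$. By (\ref{eq:range}), $t\le11\Lambda$, $R\sqrt k\le2n$, $D\le4n^2e^n$ and $\alpha n\ge6$. Also $a\ge4+\ln b$, since $T$ is superpolynomial in $n$. We will use Hoeffding's inequality in the following form, for independent signs $\xi_i$:
\[\P\Big(\sum_i w_i(\xi_i-\E\xi_i)\ge u\Big)\le\exp\Big(-\frac{u^2}{2\sum_iw_i^2}\Big).\]

\paragraph{The distribution.} Draw $p=(p_1,\dots,p_k)\sim\mu_a^D$, with blocks $p_s\in\mathbb R^b$. From now on $A$ ranges over the $t$-element subsets of $[M]$. For each $A$, independently, draw $x_A\sim\mathcal D(p)$. Then draw shares $(y_{j,A})_{j\in A}$ in $\{\pm1\}^D$, uniformly subject to their coordinatewise product being $x_A$. Put $y_{j,A}=\mathbf 1$ for $j\notin A$, and use the payloads $y_j=(y_{j,A})_A$ in (\ref{eq:P}).

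Any $t-1$ shares of $x_A$ are uniform and independent of $x_A$. So, given its indices, $S$ depends on $(p,(x_A)_A)$ only through $(x_A)_{A\subseteq I_0}$.

\paragraph{The first $k$ queries.} Fix a coordinate $\ell\in[D]$. Let $Z$ be a tuple of at least $t$ elements of $\X$ with distinct indices. For each $A$ contained in its index set, multiply the $A$-components of the payloads of the $t$ entries indexed by $A$. Let $U_\ell(Z)$ be $\lambda$ times the average, over these $A$, of the $\ell$-th coordinate of the product.

Call $Z\in\X^n$ \emph{balanced} if its indices are distinct, $|U_\ell(Z)|\le1/(8t)$, and
\begin{equation}\label{eq:balanced}
|U_\ell(Z^-)-U_\ell(Z)|\le\frac h{2n}\quad\textrm{whenever $Z^-$ omits $h\le\frac n{4t}$ entries of $Z$.}
\end{equation}
This is a resilience condition in the sense of \cite{steinhardt18}, and extending a function from well-behaved inputs is a familiar device in privacy \cite{kasi13}.

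Two balanced tuples at distance $h$ have values within $h/n$ of each other. For $h\le n/(4t)$, compare both to their common part. For larger $h$, use the bound on $|U_\ell|$. Let $q_\ell$ be the extension of $U_\ell$ from the balanced tuples to $\X^n$. The $s$-th query is (\ref{eq:loss}) for the $s$-th block of $(q_1,\dots,q_D)$. These queries are fixed and do not depend on $P$.

\paragraph{Their population values.} We claim that, with probability at least $0.99-o(1)$,
\begin{equation}\label{eq:value}
|q_\ell(P)-\lambda p(\ell)|\le3/n\qquad\textrm{for all }\ell\in[D].
\end{equation}
By Lemma~\ref{lem:prior}, with probability at least $0.99$,
\[\lambda\|p\|_\infty\le\frac{16\alpha R\sqrt{\ln(200D)}}{c_0\omega}=O(\alpha\sqrt\Lambda)\le\frac1{16t}.\]
Here we used that $\ln k=O(\Lambda)$, that $\ln b=O(\Lambda)$ in the convex case, and that $c$ is small. Fix such a $p$ and a coordinate $\ell$.

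First fix $n$ distinct indices, and let $Z$ be the corresponding examples of $P$. The randomness is now in the $x_A$. If $Z^-$ omits $h\le n/(4t)$ entries, it contains $T'\ge(1-th/n)T$ sets $A$. The difference in (\ref{eq:balanced}) is a centered linear form in the $x_A(\ell)$, and its squared coefficients sum to
\[\lambda^2\left(\frac1{T'}-\frac1T\right)\le\frac{4th}{3n}\cdot\frac1{900\Lambda^2n}.\]
By Hoeffding's inequality, it exceeds $h/(2n)$ in absolute value with probability at most $2n^{-5h}$. There are at most $n^h$ choices of $Z^-$. Likewise, $|U_\ell(Z)-\lambda p(\ell)|>1/(16t)$ has probability $e^{-\Omega(n)}$. So $Z$ is unbalanced with probability at most $5n^{-4}$.

Let $q^\pm$ equal $U_\ell$ on balanced tuples and $\pm1$ elsewhere, so that $q^-\le q_\ell\le q^+$. For distinct indices, $\E U_\ell=\lambda p(\ell)$ and $\E U_\ell^2\le1$. A draw from $P^n$ repeats an index with probability at most $1/(2n)$. By Cauchy--Schwarz,
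\[|\E q^\pm(P)-\lambda p(\ell)|\le2\sqrt5/n^2+1/n\le2/n.\]
Next, $q^\pm(P)$ is a function of the independent signs $x_A(\ell)$. Changing one of them changes it by at most $2(n/M)^t$, since only tuples containing all of $A$ are affected. The squares of these bounds sum to at most $4M^t(n/M)^{2t}=4n^{-t}$. By McDiarmid's inequality, $q^\pm(P)$ deviates from its mean by more than $1/n$ with probability at most $2\exp(-n^{t-2}/2)$. A union bound over $\ell$ proves (\ref{eq:value}).

\paragraph{The sample belongs to $\U$.} Let $\theta=(\theta_1,\dots,\theta_k)\in\mathbb R^D$ collect the answers, so that $\|\theta\|^2\le k$ and $\|\theta\|_1\le kR$. The analyst defines
\[H(I)=\frac1{\sqrt{kT}}\sum_{A\subseteq I}\ip{\theta}{x_A-p},\qquad\U=\{I\subseteq[M]:|I|=n,\ H(I)\ge\tau\}.\]
Suppose that (\ref{eq:signal}) and (\ref{eq:value}) hold and that the $k$ errors are at most $\alpha$. Since $\alpha+6/n\le2\alpha$,
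\[a\ip\theta p\ge a\left(\frac{c_0k\omega}{2\sqrt a}-\frac{2\alpha Rk}\lambda\right)=\frac{c_0k\omega\sqrt a}4=2\tau\sqrt{kT}.\]
With probability $1-o(1)$ we have $|I_0|=n$. Given the indices of such a sample, Lemma~\ref{lem:fp} applies to the $T$ vectors $(x_A)_{A\subseteq I_0}$. By Chebyshev's inequality,
\[\P\left(\Big|H(I_0)-\frac{a\ip\theta p}{\sqrt{kT}}\Big|>\tau\right)\le\frac{1+a/T}{\tau^2}=\frac1{\tau^2}+\frac{64}{c_0^2\omega^2k}\le0.01,\]
where we used $\omega^2k\ge\Gamma\sqrt k\ge C_0$. Altogether,
\begin{equation}\label{eq:member}
\P(\textrm{the first $k$ errors are at most $\alpha$, and }I_0\notin\U)\le0.03+o(1).
\end{equation}

\paragraph{A fresh sample is far from $\U$.} Let $h=\lceil5\alpha n\rceil\le6\alpha n\le n/8$. Let $J\in[M]^n$ be uniform and independent of everything else. With probability $1-o(1)$ its entries are distinct and lie outside $I_0$. Assume this, and view $J$ as a set. We show that, with probability $1-o(1)$, every $n$-element set $I$ with $|J\setminus I|\le h$ has $H(I)<\tau$. Write $H=H_{\rm in}+H_{\rm out}$, where $H_{\rm in}$ collects the terms with $A\subseteq I_0$.

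The terms of $H_{\rm in}(I)$ are those with $A\subseteq K=I\cap I_0$, and $|K|\le h$. By Hoeffding's inequality, except with probability $2^{n+1}De^{-n^2/2}=o(1)$, every $K\subseteq I_0$ of size at most $h$ satisfies
\[\Big\|\sum_{A\subseteq K}(x_A-p)\Big\|_\infty\le n\binom ht^{1/2}\le n\sqrt{8^{-t}T}\le n^{-9}\sqrt T.\]
Then $H_{\rm in}(I)\le R\sqrt k\,n^{-9}\le1$, whatever $\theta$ is.

For $H_{\rm out}$, condition on $S,p,\theta$ and $J$. The vectors $x_A$ with $A\not\subseteq I_0$ are still independent draws from $\mathcal D(p)$. The squared coefficients of $H_{\rm out}(J)$ sum to at most $1$, so $H_{\rm out}(J)\le\tau/3$ except with probability $e^{-\tau^2/18}=o(1)$.

At most $2thT/n$ sets $A$ lie in exactly one of $I$ and $J$. Hence
\[\P\left(H_{\rm out}(I)-H_{\rm out}(J)\ge\frac{15h\Lambda}{\sqrt n}\right)\le\exp\left(-\frac{225h\Lambda^2}{4t}\right)\le n^{-5h}.\]
There are at most $(nM)^h=n^{4h}$ sets $I$, and $15h\Lambda/\sqrt n\le90c\,\eps\sqrt{n/\Lambda}\le\tau/3$. So, with probability $1-o(1)$, all of them have $H(I)\le1+2\tau/3<\tau$.

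Thus the event that $\U$ is nonempty and $\rho(J)\le h$ has probability $o(1)$, over both $\U$ and $J$. By Markov's inequality, with probability $1-o(1)$ over $\U$, either $\U$ is empty or $\P_J(\rho(J)>h)\ge1/2$. In the latter case $\gap(\U)\ge h/(2n)>2\alpha$. Together with (\ref{eq:member}), this gives (\ref{eq:goal}) and proves the theorem.\qed

\appendix
\section{A tighter bound for fully adaptive analysts}\label{apx:sharp}
Here we prove the lower bound of Theorem~\ref{thm:sharp}. With $k$ rounds available, the analyst can spread the fingerprint by retiring examples whose score has become large. This device, and the one-time pads below, come from \cite{hardt14,steinke15,nissim18}.

We use the selection case of Section~\ref{sec:overview}, so that $\Gamma=\omega^2$. For a small constant $c$, set
\[\alpha=c\eps,\qquad\sqrt a=\frac{c_0\omega}{20\alpha},\qquad\tau=\frac{c_0k\omega\sqrt a}8=\frac{c_0^2k\Gamma}{160\alpha}.\]
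Then $a\ge4+\ln b$ and $n/a=400c^2\sqrt k/c_0^2\le\sqrt k$. We let $M\to\infty$ with all other parameters fixed. In this appendix $o(1)$ refers to that limit, in probability and uniformly over mechanisms. In particular, $|I_0|=n$ with probability $1-o(1)$.

\paragraph{The analyst.} The payloads are independent uniform pads $y_j=(y_{j,1},\dots,y_{j,k})\in(\{\pm1\}^b)^k$. Each index $j$ has a score, initially $\phi_0(j)=0$. It is \emph{active} in round $s$ if $|\phi_{s-1}(j)|\le20\sqrt k$.

In round $s$ the analyst draws $p_s\sim\mu_a^b$ and independent $x_{s,j}\sim\mathcal D(p_s)$ for $j\in[M]$. It asks (\ref{eq:loss}), where $q(Z)$ is the average, over the entries $(j,y,\cdot)$ of $Z$, of
\[\tfrac12\,\mathbf 1[j\textrm{ active}]\ x_{s,j}\odot y_{j,s}\odot y^{(s)}.\]
Here $y^{(s)}$ is the $s$-th block of the entry's payload, and $\odot$ is the coordinatewise product. On the support of $P$ the two pads cancel. On receiving $\theta_s$, the analyst sets
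\[\phi_s(j)=\phi_{s-1}(j)+\mathbf 1[j\textrm{ active}]\ip{\theta_s}{x_{s,j}-p_s}.\]
An inactive index stays inactive, and $|\phi_k(j)|\le22\sqrt k$. After $k$ rounds the analyst takes
\[\U=\Big\{I\subseteq[M]:|I|=n,\ \sum_{j\in I}\phi_k(j)\ge\tau\Big\}.\]

Condition on $S$ and on all draws and messages of the rounds before $s$. The $s$-th query is determined by the vectors $x_{s,j}\odot y_{j,s}$ for active $j$. For $j\notin I_0$, these are uniform and independent of $(p_s,(x_{s,j})_j)$. So $\theta_s$ depends on $(p_s,(x_{s,j})_j)$ only through the $x_{s,j}$ with $j\in I_0$ active.

\paragraph{Scores outside the sample.} It follows that, for $j\notin I_0$, the scores $\phi_s(j)$ are uncorrelated martingales with $\E\phi_k(j)^2\le k$. Hence the mean score $\bar\phi=\frac1M\sum_j\phi_k(j)$ is $o(1)$. Also, each such index becomes inactive with probability at most $1/400$. So, with probability at least $0.995-o(1)$, the fraction $f_s$ of active indices is at least $1/2$ in every round.

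\paragraph{Scores inside the sample.} The active set is fixed before the $x_{s,j}$ are drawn. So the $s$-th population loss is $-\frac{f_s}2\ip{\theta}{p_s}+o(1)$, uniformly in $s$ and $\theta$. If $f_s\ge1/2$ and the error is at most $\alpha$, then $\ip{\theta_s}{p_s}\ge\max_\theta\ip\theta{p_s}-5\alpha$, apart from an event of probability $o(1)$. If this holds in all rounds, and (\ref{eq:signal}) holds, then
\[a\sum_{s=1}^k\ip{\theta_s}{p_s}\ge a\left(\frac{c_0k\omega}{2\sqrt a}-5\alpha k\right)=2\tau.\]
By Lemma~\ref{lem:fp}, the quantity $\sum_{j\in I_0}\phi_k(j)-a\sum_s\ip{\theta_s}{p_s}$ is a sum of $k$ martingale differences, each with second moment at most $a+n$. It exceeds $\tau$ in absolute value with probability at most
\[\frac{k(a+n)}{\tau^2}=\frac{64(1+n/a)}{c_0^2k\Gamma}\le\frac{128}{c_0^2\Gamma\sqrt k}\le0.01.\]
So the probability that the first $k$ errors are at most $\alpha$ while $I_0\notin\U$ is at most $0.025+o(1)$.

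\paragraph{The gap.} If $J$ has distinct entries and $I\in\U$, then
\[\tau-\sum_{j\in J}\phi_k(j)\le22\sqrt k\,\big(|I\setminus J|+|J\setminus I|\big)=44\sqrt k\,|J\setminus I|.\]
Repeated entries have probability $o(1)$. Minimizing over $I$ and averaging over $J$, we find that a nonempty $\U$ satisfies
\[\gap(\U)\ge\frac{\tau-n\bar\phi}{44n\sqrt k}-o(1)=\frac{c_0^2\eps^2}{7040\,\alpha}-o(1).\]
For small $c$ this exceeds $2\alpha$ with probability $1-o(1)$. Thus (\ref{eq:goal}) holds for large $M$, which proves the lower bound. The upper bound is Proposition~\ref{prop:upper}.\qed

\begin{remark}[Spare examples]\label{rmk:spare}
Suppose the queries are still defined on $\X^n$, but the mechanism holds $n+m$ examples, with $1\le m\le n$. Repeat the proof with $\alpha=c\min\{\eps,\eps^2n/m\}$, and let $\U$ consist of sets of size $n+m$. The variance bound at most doubles. Since now $|I\setminus J|=|J\setminus I|+m$, the bound on the gap becomes $c_0^2\eps^2/(7040\alpha)-m/(2n)-o(1)$, which still exceeds $2\alpha$ for small $c$. The minimax error is therefore $\Omega(\min\{\eps,\eps^2n/m\})$. For numerical queries with $k\le n^2$, this interpolates between our rate $k^{1/4}/\sqrt n$ and the rate $\sqrt k/n$ of \cite{steinke15}.
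\end{remark}

\end{document}
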